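\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\Patch}{\textnormal{\textsc{Patch}}}
\newcommand{\Advance}{\textnormal{\textsc{Advance}}}
\newcommand{\Finish}{\textnormal{\textsc{Finish}}}

\title{\bf Maintaining a Repair under Denial Constraints with Subpolynomially Many Integrity Checks per Oblivious Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A database that violates denial constraints can be repaired by deleting an inclusion-minimal set of tuples. We study the cost of keeping such a repair up to date while the inconsistent database undergoes insertions and deletions. We measure it in calls to an ordinary \emph{checker}: a deterministic data structure that stores a consistent database and, without changing its state, either accepts a proposed tuple or exhibits a violation. For every fixed set of denial constraints, we give a randomized algorithm that maintains a repair of a database of at most $n$ tuples with $2^{O(\sqrt{\log n})}$ expected amortized checker calls per update. The updates must be oblivious, that is, independent of the algorithm's random choices. If the constraints have at most $a$ atoms, the repair also deletes at most $a+\delta$ times the minimum number of tuples, for any fixed $\delta>0$. The result holds for maximal independent sets in arbitrary hypergraphs of bounded rank under vertex updates. For constraints whose only built-in predicate is equality, it yields a dichotomy under the OMv conjecture: the update time is either $n^{o(1)}$ or at least $n^{1/2-o(1)}$. We also show that a checker-based algorithm needs obliviousness and that, under the same conjecture, the result does not extend to foreign keys.
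\end{abstract}

\section{Introduction}

A database system has a cheap way of enforcing an integrity constraint: it checks each update and refuses the ones that cause a violation. This option is not open to a warehouse that is fed by autonomous sources. The sources change whether or not their union is consistent. The warehouse can only decide which of the incoming tuples to expose.

Chomicki and Marcinkowski \cite{CM02} proposed \emph{minimal-change integrity maintenance} for such situations. The exposed data should be a \emph{repair} \cite{ABC99}, which in their setting is a maximal consistent subset of the data. For denial constraints, they identified the repairs with the maximal independent sets of a \emph{conflict hypergraph}, so that a repair can be computed greedily in polynomial time.

This settles the cost of repairing once. An enforcement mechanism, however, has to act after every update, and here minimality becomes expensive. A tuple may be withheld only as long as it conflicts with tuples that are kept. The deletion of one kept tuple can remove the reason for withholding any number of others, and all of them have to be examined again. Thus the obvious method makes linearly many checks per update, where refusing updates makes one. Is minimal change inherently that much more expensive than checking?

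We show that it is not, for any set of denial constraints, as long as the updates are \emph{oblivious}: they do not depend on the random choices of the algorithm. This is the case when the sources do not observe the warehouse. Our algorithm sees the constraints only through a deterministic \emph{checker}, which stores a consistent instance and has a read-only test that accepts a new tuple or returns a violation. Fix constraints with at most $a$ relational atoms each, and fix $\delta>0$. The main result (Theorem~\ref{t:main}) is an algorithm with the following properties:
\begin{itemize}
\item after every update it holds an exact repair, and for each withheld tuple a violation that justifies withholding it;
\item it withholds at most $a+\delta$ times as many tuples as a largest repair does;
\item its expected amortized number of checker calls per update is $2^{O(\sqrt{\log\kappa})}$, where $\kappa$ bounds the number of deletions needed to make the data consistent.
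\end{itemize}
If the database has at most $n$ tuples, then $\kappa\le n$, and the overhead over checking is $n^{o(1)}$.

Two special cases are well known in the area of dynamic graph algorithms. Repairs under several keys are maximal matchings in hypergraphs \cite{BGS11,Sol16,AS21}. Repairs under constraints with two atoms are maximal independent sets in graphs with vertex updates \cite{CHK16,BDHSS19,BEJM21}. The methods for those cases have better bounds than ours, but they do not cover general conflicts among three or more tuples. In particular, the random greedy order used for graphs makes $\Theta(\sqrt n)$ changes per update under one constraint with three atoms (Example~\ref{e:greedy}). We know of no earlier subpolynomial bound for general conflicts of size three.

The main result has the following consequences for the expected amortized time per oblivious update:
\begin{itemize}
\item the time is $n^{o(1)}$ for any combination of two-atom constraints with comparisons and hierarchical constraints with disequalities;
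\item for constraints whose only built-in predicate is equality, a syntactic test separates time $n^{o(1)}$ from time at least $n^{1/2-o(1)}$, assuming the OMv conjecture. With at most three atoms per constraint, the exponent $1/2$ is attained.
\end{itemize}
We also examine the restrictions. Without obliviousness, a checker-based algorithm needs $\Omega(n)$ tests per update. Under the OMv conjecture, polynomial time per update is needed in two further cases: when a kept tuple may never be withdrawn, and when foreign keys are allowed.

Section~\ref{s:basic} describes the model. Section~\ref{s:denial} contains the algorithm, its consequences and the lower bounds for denial constraints. Section~\ref{s:ind} deals with inclusion dependencies. Earlier work is discussed in Section~\ref{s:related}, and open problems in Section~\ref{s:concl}.

\section{Basic Notions}\label{s:basic}

An \emph{instance} is a finite set of facts over a fixed relational schema. Logarithms are binary unless a base is shown.

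\subsection{Integrity constraints and repairs}

A \emph{denial constraint} is a sentence
\[
\forall\bar x.\ \neg[P_1(\bar x_1)\wedge\dots\wedge P_k(\bar x_k)\wedge\varphi(\bar x)],
\]
where $k\ge1$, the $\bar x_i$ are tuples of variables and constants, $\bar x$ lists their variables, and $\varphi$ is a conjunction of built-in atoms. We call $k$ the \emph{arity} of the constraint. Throughout, $F$ is a finite set of denial constraints of arity at most $a$, where $a\ge2$.

A \emph{conflict} is the set of facts obtained from the relational atoms of a constraint in $F$ by a valuation that satisfies its built-in atoms. The conflicts contained in an instance $r$ are the edges of the conflict hypergraph of \cite{CM02}. An instance is \emph{consistent} if it contains no conflict.

\begin{definition}
A \emph{repair} of $r$ is an inclusion-maximal consistent subset of $r$. We write $\opt(r)$ for the minimum of $|r-r'|$ over all repairs $r'$ of $r$.
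\end{definition}

\subsection{Checkers}

\begin{definition}\label{d:checker}
A \emph{checker} for $F$ is a deterministic data structure that stores a consistent instance $I$, initially empty, and supports three operations:
\begin{enumerate}
\item deleting a fact from $I$;
\item inserting a fact $v$, provided that $I\cup\{v\}$ is consistent;
\item $\test(v)$, for $v\notin I$. The test \emph{accepts} if $I\cup\{v\}$ is consistent, and otherwise returns a conflict $C$ with $v\in C\subseteq I\cup\{v\}$. It does not change the state of the data structure.
\end{enumerate}
\end{definition}

We assume nothing about which conflict is returned. The choice may depend on the whole history of insertions and deletions. A structure with worst-case time bounds whose test does write to memory can be brought into this form by logging the writes and undoing them.

\subsection{Computational problems}

An \emph{update} inserts or deletes one fact. A sequence of updates defines instances $r_0=\emptyset,r_1,r_2,\dots$, which need not be consistent. In the \emph{repair maintenance} problem, the updates arrive one at a time. After update $t$, the algorithm must hold a repair $r'_t$ of $r_t$ and report how it differs from $r'_{t-1}$.

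A sequence is \emph{oblivious} if it is fixed before the algorithm makes its random choices. The algorithm does not see it in advance. The \emph{cost} of a computation is the number of checker calls, dictionary operations, arithmetic operations and draws of uniform random integers. The \emph{expected amortized cost} is at most $K$ if every oblivious sequence of $U$ updates has expected total cost at most $KU$.

\emph{Update time} is defined in the same way, with running time in place of cost. In statements about time, $F$ is fixed, $n$ is a known bound on the size of the instances, and constants have $O(\log n)$ bits.

Our conditional lower bounds use the following problem. We are given a Boolean $N\times N$ matrix $M$ and then $N$ pairs of Boolean vectors $(u,v)$. For each pair, before seeing the next one, we must decide whether $u_i=M_{ij}=v_j=1$ for some $i,j$. Henzinger et al.\ \cite{HKNS15} showed that, under their online matrix-vector (OMv) conjecture, there is no $\varepsilon>0$ for which this can be done in total time $O(N^{3-\varepsilon})$ with error probability at most $1/3$.

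We call a maintenance problem \emph{OMv-hard} if update time $O(n^{1/2-\varepsilon})$, for any $\varepsilon>0$, would refute the conjecture. To prove OMv-hardness, it suffices to solve the above problem by $O(N^2)$ updates that are determined by the matrix and the vectors. The expected total time is then $O(N^{3-2\varepsilon})$, and Markov's inequality turns this into a worst-case bound with error probability $1/3$.

\subsection{Examples}

\begin{example}\label{e:key}
Suppose that $n$ facts conflict pairwise, as when they share a key value. A repair keeps one of them, and that fact is the reason for withholding all the others. When it is deleted, $n-1$ facts need attention. If it was chosen uniformly at random, however, an oblivious deletion hits it with probability $1/n$, and the expected work is constant.
\end{example}

For graphs, this idea is generalized by adding the facts greedily in a fixed random order. The generalization breaks down at arity three.

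\begin{example}\label{e:greedy}
Take the constraint $\forall x,z.\ \neg[P(z)\wedge Q(x)\wedge R(x)]$ and the consistent instance $\{Q(i),R(i):1\le i\le n\}$. Now insert $P(0)$. The random greedy repair contains $P(0)$ exactly when no complete pair $Q(i),R(i)$ precedes it. This has probability
\[
\int_0^1(1-p^2)^n\,dp=\Theta(n^{-1/2}),
\]
and in that case $n$ facts leave the repair. Hence inserting and deleting $P(0)$ repeatedly causes $\Theta(\sqrt n)$ expected changes per update.
\end{example}

In both examples, one fact is responsible for withholding many others. In the first, some fact has to play this role, and it should be a random one. In the second, the fact should be left out. An algorithm has to tell such situations apart without enumerating the conflicts.

\section{Denial constraints}\label{s:denial}

\subsection{Partial repairs}

\begin{definition}
A \emph{partial repair} $S$ of $r$ divides the facts of $r$ into three classes.
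\begin{enumerate}
\item The \emph{kept} facts form a consistent set $I$.
\item Each \emph{explained} fact $v$ comes with a set $w(v)\subseteq I$, its \emph{explanation}, such that $w(v)\cup\{v\}$ is a conflict.
\item The remaining facts are \emph{pending}.
\end{enumerate}
An explained fact $v$ \emph{depends} on each member of $w(v)$. The \emph{load} $\ell_S(x)$ of a fact $x$ is the number of facts that depend on it. It is zero for every fact that is not kept, including the facts outside $r$.
\end{definition}

Consistency is inherited by subsets. Therefore, if no fact is pending, then $I$ is a repair of $r$.

We store $I$ in the checker. In dictionaries we store the three classes, the explanations, and the facts that depend on each kept fact. All modifications are logged. We can thus return to an earlier partial repair by undoing them in reverse order, at a cost proportional to the cost of making them. Undoing restores the set stored in the checker. It need not restore the checker's internal state, and we never assume that it does.

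We use two simple procedures.

\smallskip\noindent
$\Advance$ applies a list of updates to a partial repair. An inserted fact becomes pending. A deleted fact is removed from its class, and all the facts that depend on it lose their explanations and become pending. No load increases during this procedure. So, starting from $S$, an insertion creates one pending fact, and a deletion of $x$ creates at most $\ell_S(x)$.

\smallskip\noindent
$\Finish$ tests the pending facts one by one. An accepted fact $v$ is added to $I$. If a conflict $C$ is returned, then $v$ gets the explanation $C-\{v\}$. The result is a repair, and the cost is $O(a)$ per pending fact.

\subsection{Positive results: one batch}

The following lemma is the core of the algorithm. It reduces the number of pending facts by a factor proportional to a parameter $b$. Apart from an additive term, it multiplies the expected loads by a factor that \emph{does not depend on $b$}. From now on, let
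\[
g=2a+1\ge5.
\]

\begin{lemma}\label{l:patch}
There is a randomized procedure $\Patch$ that takes an integer $b\ge1$ and a partial repair $S$ of $r$ with $m$ pending facts, and produces a partial repair $S'$ of $r$ at cost $O(abm+1)$, such that:
\begin{enumerate}
\item at most $m/b$ facts are removed from $I$ during the call;
\item $S'$ has at most $3m$ pending facts, and at most $3m/b$ in expectation;
\item for every fact $x$, we have $\E[\ell_{S'}(x)+b]\le g\,(\ell_S(x)+b)$.
\end{enumerate}
The expectations are conditional on everything that happened before the call.
\end{lemma}

\begin{proof}
If $m=0$, return $S$. Otherwise, create an array $A$ with $2m$ cells and put the pending facts in the first $m$ of them. Every fact $x$ has a counter, initially zero, and a threshold
\[
\theta(x)=2ab\,(\ell_S(x)+b).
\]
Only nonzero counters are stored. The explanations of $S$ are left untouched until the end of the call, so the thresholds can be computed when they are needed.

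To \emph{evict} a fact $x\in I$ means to remove it from $I$ and to append to $A$ those facts that depend on $x$ in $S$ and are not yet in $A$. A fact is \emph{active} if it is in $A$, is not in $I$, and has not been evicted in this call. One \emph{step} is the following.
\begin{quote}
Choose one of the $2m$ cells uniformly at random. If it does not hold an active fact, do nothing. If it holds an active fact $v$, call $\test(v)$. If the test accepts, add $v$ to $I$. If it returns a conflict $C$, increment the counter of every $x\in C-\{v\}$, and evict each such $x$ whose counter has reached $\theta(x)$.
\end{quote}

The procedure draws $\tau$ uniformly from $\{0,\dots,2bm-1\}$ and performs $\tau$ steps. It then discards the old explanations of the facts in $A$. Finally, it tests every active fact $v$, \emph{without changing $I$}. If a conflict $C$ is returned, then $v$ gets the explanation $C-\{v\}$. The accepted facts of this last pass, and all the evicted facts, become pending.

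An explained fact outside $A$ retains its explanation. That explanation is still contained in $I$, since the eviction of any of its members would have put the fact in $A$. So $S'$ is a partial repair.

\smallskip\noindent\emph{Evictions.}
An evicted fact never returns to $I$, and only members of $I$ have their counters incremented. Hence the counter of $x$ never exceeds $\theta(x)$. In $2bm$ steps there are at most $2abm$ increments. At any moment, the set $X$ of facts that have reached their thresholds therefore satisfies $\sum_{x\in X}\theta(x)\le2abm$, that is,
\begin{equation}\label{eq:budget}
\sum_{x\in X}(\ell_S(x)+b)\le m .
\end{equation}
It follows that at most $m$ facts are ever appended, so $A$ does not overflow. It also follows that $|X|\le m/b$, which is claim~1, and that at most $2m+m/b\le3m$ facts are pending in $S'$. By (\ref{eq:budget}), all the evictions together cost $O(m)$. The steps cost $O(abm)$, and the rest costs $O(am)$.

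\smallskip\noindent\emph{Expectations.}
Imagine that all $2bm$ steps are performed, independently of $\tau$. The preceding paragraph applies to this longer run as well. Consider the state of the checker after $i$ steps. Let $f_i$ be the number of active facts that the test would accept. Let $c_i(x)$ be the number of active facts $v\ne x$ for which it would return a conflict containing $x$.

Given the first $i$ steps, the next step adds a fact to $I$ with probability $f_i/2m$, and increments the counter of $x$ with probability $c_i(x)/2m$. Each of the at most $2m$ facts in $A$ is added at most once, and the counter of $x$ is incremented at most $\theta(x)$ times. Thus
\[
\sum_{i=0}^{2bm-1}\frac{\E f_i}{2m}\le 2m,
\qquad
\sum_{i=0}^{2bm-1}\frac{\E c_i(x)}{2m}\le\theta(x).
\]
Since $\tau$ is uniform and independent of the steps,
\[
\E f_\tau\le\frac{2m}{b},
\qquad
\E c_\tau(x)\le\frac{\theta(x)}{b}=2a\,(\ell_S(x)+b).
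\]

Tests do not change the state of the checker. So the last pass accepts exactly $f_\tau$ facts, and creates exactly $c_\tau(x)$ explanations that contain $x$. The number of pending facts in $S'$ is at most $f_\tau+m/b$, which gives claim~2. Moreover, $\ell_{S'}(x)\le\ell_S(x)+c_\tau(x)$, which gives claim~3.
\end{proof}

The lemma bounds loads only in expectation, and Example~\ref{e:key} shows that nothing more is possible. In that example, the steps pass through a long succession of kept facts, each evicted after a short while, and the random stop selects one of them. In Example~\ref{e:greedy}, the fact $P(0)$ is evicted soon after it starts to appear in conflicts, and no other fact takes over its role.

\subsection{Positive results: a sequence of updates}

\begin{theorem}\label{t:main}
Let $F$ be a set of denial constraints of arity at most $a$, and let $0<\delta\le1$. There is a randomized algorithm for repair maintenance that accesses $F$ only through a checker and has the following properties.
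\begin{enumerate}
\item For every outcome of its random choices, after update $t$ it holds a repair $r'_t$ of $r_t$ and an explanation for every fact of $r_t-r'_t$. Moreover,
\[
|r_t-r'_t|\le(a+\delta)\,\opt(r_t).
\]
\item On oblivious sequences with $\opt(r_t)\le\kappa$ for all $t$, where $\kappa\ge2$, its expected amortized cost is at most
\[
(a/\delta)^{O(1)}\cdot 2^{\,5\sqrt{\log\kappa\,\cdot\,\log(2a+1)}} .
\]
The algorithm does not need to know $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm works in phases. Each phase begins with a partial repair in which all the loads are zero, and applies $\Patch$ to it on several time scales.

\smallskip\noindent\emph{The start of a phase.}
A \emph{packing} of $r$ is a family $\mathcal C$ of pairwise disjoint conflicts in $r$ such that $r-\bigcup\mathcal C$ is consistent. It defines a partial repair in which the facts of $\bigcup\mathcal C$ are pending and all the others are kept.

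A packing can be adjusted to an update at cost $O(a^2)$. An inserted fact is tested. If it is accepted, it is kept. Otherwise the returned conflict is added to $\mathcal C$, and its other members are removed from $I$. A deleted fact that was kept is simply removed. If a deleted fact lies in some $C\in\mathcal C$, we drop $C$ from $\mathcal C$ and treat its other members as newly inserted.

A phase that starts at time $s$ begins with the partial repair $B$ defined by a packing $\mathcal C$ of $r_s$. When the next phase starts, at time $s'$, we undo all modifications back to $B$ and adjust the packing to the updates $s+1,\dots,s'$. The first phase starts at time $1$.

Let $m=|\bigcup\mathcal C|$. Every repair omits a fact from each member of $\mathcal C$, so
\begin{equation}\label{eq:pack}
m\le a|\mathcal C|\le a\,\opt(r_s).
\end{equation}
The parameters of the phase are
\[
d=\Bigl\lceil\sqrt{\log_g\max(m,1)}\,\Bigr\rceil,
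\qquad
b=\lceil 32\,a\,g^d/\delta\rceil .
\]
Note that $b^d\ge g^{d^2}\ge m$.

If $m<b^2$, the phase has length $L=1$ and outputs $\Finish(B)$. This costs $O(ab^2)$, and property~1 follows from (\ref{eq:pack}). Otherwise, define the integer $h\ge0$ and the planned length $L$ of the phase by
\begin{equation}\label{eq:h}
b^{h+2}\le m<b^{h+3},\qquad L=b^h .
\end{equation}
Then $h\le d$, and hence
\begin{equation}\label{eq:gb}
g^h/b\le\delta/(32a).
\end{equation}

\smallskip\noindent\emph{The course of a phase.}
For $0\le k\le h$ and each multiple $t$ of $b^{h-k}$ with $0\le t<L$, we compute a partial repair $S_{k,t}$ of $r_{s+t}$. All calls to $\Patch$ use the parameter $b$ and fresh random choices.
\begin{itemize}
\item $S_{0,0}$ is obtained by applying $\Patch$ to $B$.
\item For $k\ge1$, let $t'$ be $t$ rounded down to a multiple of $b^{h-k+1}$. Apply $\Advance$ to $S_{k-1,t'}$ with the updates $s+t'+1,\dots,s+t$, and then apply $\Patch$. The result is $S_{k,t}$.
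\end{itemize}
The output at time $s+t$ is $\Finish(S_{h,t})$.

The pairs $(k,t)$ form a complete $b$-ary tree in which $(k-1,t')$ is the parent of $(k,t)$. We traverse it depth first, in the order of increasing $t$. When we leave a node, we undo the work done there, including $\Finish$ at a leaf. The node $(k,t)$ is entered at time $s+t$, when all the updates that it needs are known.

There is one more rule. We count the evictions made by all the calls to $\Patch$ in the phase, whether or not they have been undone. If the count exceeds $\delta m/(4a)$, the phase is \emph{abandoned} before it produces its next output, and a new phase starts at the current time. This cannot happen at $t=0$. Indeed, by claims 1 and 2 of Lemma~\ref{l:patch}, the calls made at $t=0$ evict at most
\[
\sum_{k=0}^h 3^km/b\le 2g^hm/b\le\delta m/(16a)
\]
facts. So every phase produces at least one output.

\smallskip\noindent\emph{Property 1.}
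Every output is produced by $\Finish$, so it is a repair and comes with explanations. Consider the output at time $s+t$, and let $o=\opt(r_{s+t})$. A fact of $r_{s+t}$ that is missing from the output belongs to $\bigcup\mathcal C$, or was inserted during the phase, or was evicted during the phase. There are at most $m+L+\delta m/(4a)$ such facts.

Each update destroys at most one member of $\mathcal C$. Hence $o\ge m/a-L$, that is, $m\le ao+aL$. Since $L\le m/b^2$ and $b\ge32a/\delta$, we have $(a+1)L\le\delta m/(4a)$. In particular $aL\le m/2$, and so $m\le2ao$. The number of missing facts is therefore at most
\[
ao+(a+1)L+\frac{\delta m}{4a}\ \le\ ao+\frac{\delta m}{2a}\ \le\ (a+\delta)\,o .
\]

\smallskip\noindent\emph{The cost of a phase.}
Fix a sequence of $U$ updates. For the analysis, extend it by updates that do nothing, so that no phase is cut short by the end of the input. Condition on the history up to the start of a phase with $m\ge b^2$. The updates of the phase are now fixed. We analyze the phase as if it were never abandoned, which can only increase its cost.

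All the loads in $B$ are zero, and $\Advance$ does not increase loads. By claim~3 of Lemma~\ref{l:patch} and induction on $k$, every fixed fact $x$ satisfies
\begin{equation}\label{eq:load}
\E[\ell_{S_{k,t}}(x)+b]\le g^{k+1}b .
\end{equation}

Let $m_{k,t}$ be the number of pending facts when $\Patch$ is called at the node $(k,t)$. We claim that
\begin{equation}\label{eq:pending}
\E\,m_{k,t}\le 3g^km/b^k .
\end{equation}
This is clear for $k=0$. Let $k\ge1$. By claim~2 of Lemma~\ref{l:patch} and the induction hypothesis, $S_{k-1,t'}$ has at most $9g^{k-1}m/b^k$ pending facts in expectation. Fewer than $b^{h-k+1}$ updates are applied to it. Each of them concerns a fixed fact, because the sequence is oblivious. By (\ref{eq:load}) for level $k-1$, each creates at most $g^kb$ pending facts in expectation. Using (\ref{eq:h}) and $g\ge5$, we obtain
\[
\E\,m_{k,t}\ \le\ \frac{9g^{k-1}m}{b^k}+\frac{g^kb^{h+2}}{b^k}
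\ \le\ \Bigl(\frac95+1\Bigr)\frac{g^km}{b^k},
\]
which proves (\ref{eq:pending}).

Level $k$ has $b^k$ nodes. So the sum $Z$ of $m_{k,t}$ over all the nodes satisfies
\begin{equation}\label{eq:Z}
\E Z\le\sum_{k=0}^h3g^km\le4g^hm .
\end{equation}

The tree has at most $2b^h\le m$ nodes, so the calls to $\Patch$ cost $O(abZ+m)$ in total. By claim~2 of Lemma~\ref{l:patch}, the calls to $\Finish$ cost $O(aZ+m)$. During $\Advance$, a fact that loses its explanation either stays pending or is deleted by one of the updates. Hence the call at $(k,t)$ costs $O(a(m_{k,t}+t-t'+1))$. The differences $t-t'$ sum to at most $hb^{h+1}\le g^hm$. Undoing the work and reporting the changes add a constant factor. By (\ref{eq:h}), (\ref{eq:gb}) and (\ref{eq:Z}), the expected cost of the phase is
\[
O(ab\,g^hm)=O(ab^2m)=O(ab^5L).
\]

The number of evictions in the phase is at most $Z/b$. By (\ref{eq:gb}) and (\ref{eq:Z}), its expectation is at most $\delta m/(8a)$. By Markov's inequality, the phase is abandoned with probability at most $1/2$. So the expected number of outputs that it produces is at least $L/2$.

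\smallskip\noindent\emph{Property 2.}
By (\ref{eq:pack}), every phase has $m\le a\kappa$. Let $b_*$ be the value of $b$ for $m=a\kappa$. We have shown that, conditionally on the preceding history, the expected cost of a phase is $O(ab_*^5)$ times the expected number of its outputs. This is also true of the phases with $m<b^2$.

A phase that starts at a time $s\le U$ has length at most $\max(1,m)\le U$. All such phases together thus produce at most $2U$ outputs. Their expected total cost is $O(ab_*^5U)$, and the adjustments of the packing add $O(a^2U)$. Finally, for $m=a\kappa$,
\[
g^d\le g\cdot2^{\sqrt{\log(a\kappa)\log g}}\le g^2\cdot2^{\sqrt{\log\kappa\,\log g}} .
\]
Hence $b_*=O(a^3/\delta)\cdot2^{\sqrt{\log\kappa\,\log g}}$, which gives the stated bound.
\end{proof}

The proof uses nothing about conflicts except that they are nonempty and have at most $a$ elements. So the built-in predicates may be arbitrary. More generally, take any hypergraph whose edges are nonempty and of size at most $a$, together with a checker for it. Theorem~\ref{t:main} maintains a maximal independent set of the subhypergraph induced by a changing set of vertices. The complement of that set is an inclusion-minimal hitting set whose size is within a factor $a+\delta$ of the minimum.

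\subsection{Constraints with fast checkers}

Every set stored in the checker is a subset of some $r_t$, and a dictionary operation takes logarithmic time. Theorem~\ref{t:main} therefore gives the following.

\begin{corollary}\label{c:time}
If a fixed set $F$ of denial constraints has a checker with amortized time $c(n)\ge1$ per operation, then a repair can be maintained under oblivious updates with update time $c(n)\cdot2^{O(\sqrt{\log n})}$.
\end{corollary}

A checker for $F$ is obtained by running one checker for each constraint. Thus the interactions between the constraints, which determine what the repairs look like, need no separate treatment.

A set of relational atoms is \emph{hierarchical} if, for any two variables, the sets of atoms in which they occur are disjoint or one contains the other. Berkholz, Keppeler and Schweikardt proved that the valuations mapping a fixed hierarchical set of atoms into an instance can be maintained with constant worst-case time per update, and enumerated with constant delay (\cite{BKS17}; see \cite[Theorem~3.2(a)]{BKS18} for atoms with constants). Replacing their arrays by search trees costs a logarithmic factor.

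\begin{corollary}\label{c:classes}
Suppose that each constraint in $F$ is of one of the following kinds:
\begin{enumerate}
\item it has arity at most two, and its built-in predicates are among $=,\ne,<,>,\le,\ge$;
\item its relational atoms are hierarchical, and each built-in atom is either a disequality or a comparison whose variables occur together in one relational atom.
\end{enumerate}
Then a repair can be maintained under oblivious updates with update time $2^{O(\sqrt{\log n})}$.
\end{corollary}

\begin{proof}
We give a checker with polylogarithmic time for each kind.

For the first kind, order the whole domain and split each disequality into two strict inequalities. Conflicts that consist of the tested fact alone are detected directly. For each of the two atoms, store the facts of $I$ that match it and satisfy the conditions on its variables alone. Once the tested fact is matched with one atom, the remaining conditions on the other atom define an orthogonal range. A dynamic range tree \cite{WL85} finds a stored fact in this range, and supports updates, in polylogarithmic worst-case time.

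For the second kind, $x\ne y$ holds exactly when, at some bit position, one of the two values has $0$ and the other has $1$. Branch over the position and the bit for every disequality. This gives polylogarithmically many constraints in which each condition concerns a single relational atom. In each of them, give every atom its own relation, holding the facts of $I$ that satisfy its conditions, and use the structure of \cite{BKS17,BKS18}. To test a fact, insert it, ask for one valuation, and undo the memory writes.
\end{proof}

The first kind includes functional dependencies, as well as the constraint from \cite{CM02} that compares the salary of an employee with that of her manager. The second includes Example~\ref{e:greedy}, and constraints such as ``no person has more than three addresses.''

\subsection{Equality constraints}

Suppose now that equality is the only built-in predicate. After eliminating equalities by substitution and discarding vacuous constraints, each constraint is given by a set of relational atoms, its \emph{body}. Homomorphisms between bodies fix the constants. We call $F$ \emph{reduced} if every endomorphism of a body is an automorphism, and there is no homomorphism between two distinct bodies. Every $F$ can be effectively reduced, by taking cores and dropping implied constraints. This does not change the consistent instances, and so it does not change the repairs.

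\begin{theorem}\label{t:dich}
Let $F$ be a reduced set of equality constraints, and consider oblivious updates.
\begin{enumerate}
\item If every body is hierarchical, then a repair can be maintained with update time $2^{O(\sqrt{\log n})}$.
\item Otherwise, repair maintenance is OMv-hard.
\item If every body has at most three atoms, then a repair can be maintained with update time $n^{1/2+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~1 follows from Corollary~\ref{c:classes}.

For part~2, note that $r_t$ is consistent exactly when $|r'_t|=|r_t|$. We can therefore use the reduction of \cite{BKS17,BKS18} for Boolean queries. We repeat it to make clear that it applies to randomized and amortized bounds.

Let $Q$ be a body that is not hierarchical. It has variables $x,y$ and atoms $\psi_x,\psi_{xy},\psi_y$, each of which contains exactly the indicated variables among $x$ and $y$. Using fresh constants, let $\sigma_{ij}$ map $x$ to $x_i$, $y$ to $y_j$, and every other variable $z$ to $\hat z$. The instance consists of the facts $\sigma_{ij}(\psi)$ for $\psi\in Q$ and $1\le i,j\le N$, with three exceptions:
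\begin{itemize}
\item $\sigma_{ij}(\psi_x)$ is present only if $u_i=1$;
\item $\sigma_{ij}(\psi_{xy})$ is present only if $M_{ij}=1$;
\item $\sigma_{ij}(\psi_y)$ is present only if $v_j=1$.
\end{itemize}
The map $\pi$ that sends each fresh constant back to its variable takes $\sigma_{ij}(\psi)$ to $\psi$. In particular, different atoms give different facts.

If $u_i=M_{ij}=v_j=1$, then $\sigma_{ij}$ exhibits a conflict. Conversely, let $f$ map a body $Q'$ into the instance. Then $\pi\circ f$ is a homomorphism from $Q'$ to $Q$. So $Q'=Q$, and $\pi\circ f$ is an automorphism. After composing $f$ with the inverse of this automorphism, we may assume that $\pi\circ f$ is the identity. Then $f=\sigma_{ij}$ for some $i,j$, and $u_i=M_{ij}=v_j=1$. Building the instance takes $O(N^2)$ updates, and each new pair of vectors takes $O(N)$.

For part~3, we give a checker with amortized time $O(\sqrt n\log n)$ and apply Corollary~\ref{c:time}. A conflict with at most one fact besides the tested one is found by index lookups. For the other conflicts, try each atom of a three-atom body as the one matched by the tested fact. Call it $\psi_1$, and call the other atoms $\psi_2$ and $\psi_3$.

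For $i=2,3$, group the facts of $I$ that match $\psi_i$ by the values of the variables shared with $\psi_1$. For each group, store the set of its projections onto the variables shared by $\psi_2$ and $\psi_3$, and for each projection the facts that produce it. A test now asks for a common element of two given sets, in a family of sets of total size $O(n)$.

We use the standard division into large and small sets (cf.\ \cite{KPP15}). A set is declared large when its size reaches $2\lceil\sqrt n\rceil$, and small again when its size falls to $\lceil\sqrt n\rceil$. There are $O(\sqrt n)$ large sets, and we store all their pairwise intersections. A test either scans a small set or reads a stored intersection, so it changes nothing. An update of a set affects $O(\sqrt n)$ intersections. A change of status takes $O(n)$ dictionary operations, and follows at least $\sqrt n$ updates of that set since its previous change.
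\end{proof}

Thus, under the OMv conjecture, a repair with respect to equality constraints can be maintained in subpolynomial time exactly when consistency can be decided in subpolynomial time per update.

We turn to two features of the algorithm that one might wish to avoid. It relies on oblivious updates, and it withdraws facts from the repair although they have not been deleted.

\subsection{One key dependency, adaptive updates}

\begin{proposition}\label{p:adaptive}
Consider an algorithm that accesses the conflicts only through checkers, and that always maintains a repair, for every family of two-element conflicts. If the algorithm is deterministic, or if the updates may depend on the reported repairs, then $2n$ updates can force it to make $n(n-1)/2$ tests.
\end{proposition}

\begin{proof}
Insert the $n$ pairwise conflicting facts of Example~\ref{e:key}. Then repeatedly delete the single fact of the current repair. For a deterministic algorithm, this sequence can be computed in advance.

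Suppose that $\{x\}$ is reported while another fact $y$ is present. Then some test must have returned $\{x,y\}$. Otherwise, remove this pair from the family of conflicts. No checker has ever stored more than one fact, so all the answers remain correct. The algorithm would again report $\{x\}$, which is no longer maximal.

Each pair of facts is in this situation just before the first of the two is deleted, and one test returns at most one pair.
\end{proof}

This proposition concerns access through checkers. An algorithm that knows that the constraint is a single key can of course do better.

\subsection{Two functional dependencies, conservative maintenance}

Call an algorithm \emph{conservative} if a fact leaves its repair only when that fact is deleted from the database. The natural trigger-based design is conservative: it sets refused tuples aside and admits them when their conflicts disappear. No choice of indexes makes this design fast, unless the OMv conjecture fails.

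\begin{proposition}\label{p:conservative}
For a relation $R(A,B,C)$ with the dependencies $A\to C$ and $B\to C$, conservative repair maintenance is OMv-hard.
\end{proposition}

\begin{proof}
For $1\le i,j\le N$, let $p_i=R(i,0,0)$, $q_j=R(0,j,0)$ and $e_{ij}=R(i,j,1)$. The conflicts among these facts are the pairs $\{p_i,e_{ij}\}$ and $\{q_j,e_{ij}\}$. Insert all the $p_i$ and $q_j$, and then the $e_{ij}$ with $M_{ij}=1$. A conservative algorithm now keeps exactly the $p_i$ and the $q_j$.

Given $(u,v)$, delete the $p_i$ with $u_i=1$. Then delete the $q_j$ with $v_j=1$ one at a time, and stop as soon as some $e_{ij}$ enters the repair. By conservativeness and maximality, a fact $e_{ij}$ of the instance enters exactly when both $p_i$ and $q_j$ are absent. This answers the query.

At most $N$ facts $e_{ij}$ have entered. Delete them, reinsert the deleted $p_i$ and $q_j$, and then reinsert the deleted $e_{ij}$. This restores both the instance and the repair. Each pair of vectors takes $O(N)$ updates. The repair is forced at every moment, so the updates depend only on the matrix and the vectors.
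\end{proof}

Without the conservative restriction, the same dependencies admit update time $n^{o(1)}$, by Corollary~\ref{c:classes}.

\section{Inclusion dependencies}\label{s:ind}

Keys and foreign keys can be checked in logarithmic time per update, using indexes and reference counts. Nevertheless, Theorem~\ref{t:main} has no analogue for them. One reason is the size of the output. If $n$ facts refer to one fact, then deleting and reinserting that fact changes the unique repair by more than $n$ facts each time.

The obstacle remains if the repair is represented implicitly. It arises already with one key per relation, a case in which repair checking and consistent answers to ground queries are in PTIME \cite{CM02}.

\begin{proposition}\label{p:fk}
There is a schema with one key per relation and an acyclic set of foreign keys for which repair maintenance is OMv-hard, even if the algorithm only has to report whether one fixed fact belongs to its repair.
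\end{proposition}

\begin{proof}
Take relations $P(K)$, $Q(K,X,Y)$, $R(X)$ and $S(Y)$, each with its first attribute as the key. The foreign keys are
\[
P[K]\subseteq Q[K],\qquad Q[X]\subseteq R[X],\qquad Q[Y]\subseteq S[Y].
\]
The instance consists of $P(0)$, the facts $Q(0,i,j)$ with $M_{ij}=1$, the facts $R(i)$ with $u_i=1$, and the facts $S(j)$ with $v_j=1$.

Every repair contains all the $R$-facts and $S$-facts. If $u_i=M_{ij}=v_j=1$ for some $i,j$, then by maximality every repair contains a $Q$-fact, and hence contains $P(0)$. Otherwise no consistent subset contains a $Q$-fact, and hence none contains $P(0)$. Building the instance takes $O(N^2)$ updates, and each new pair of vectors takes $O(N)$.
\end{proof}

\section{Related work}\label{s:related}

Repairs were introduced by Arenas, Bertossi and Chomicki \cite{ABC99}. The goal of minimal-change maintenance by deletions, and the conflict hypergraph, come from \cite{CM02}. Later work on repair checking \cite{AK09} and on repairs with the fewest deletions \cite{LKR18} concerns a static database. Finding a repair with the fewest deletions is APX-hard already for some sets of functional dependencies \cite{LKR18}. Lopatenko and Bertossi \cite{LB07} study consistent query answers after a short sequence of updates to a consistent database. In our setting, the database may stay far from consistent indefinitely. The use of disjoint conflicts to obtain a factor-$a$ approximation is the textbook method for hitting sets. It is easy to maintain, but it does not by itself give an inclusion-minimal set of deletions.

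The closest algorithms are those for dynamic matchings and independent sets. The principle of Example~\ref{e:key} underlies the maximal matching algorithm of Baswana, Gupta and Sen \cite{BGS11}. Solomon \cite{Sol16} obtained constant amortized update time, and Assadi and Solomon \cite{AS21} extended this to hypergraphs of fixed rank. In those problems the facts are the hyperedges, so conflicts still have size two.

For independent sets in graphs, Censor-Hillel, Haramaty and Karnin \cite{CHK16} showed that the random greedy solution changes little in expectation. Behnezhad et al.\ \cite{BDHSS19} and Chechik and Zhang \cite{CZ19} maintain it in polylogarithmic time per edge update. Bateni et al.\ \cite{BEJM21} treat vertex updates in a graph that is accessed by queries. They assign a ``leader'' to each excluded vertex and, building on \cite{BDHSS19}, bound the expected amortized number of leader changes by $O(\log n)$. Our explanations are the hypergraph version of their leaders. We claim no improvement over these techniques for conflicts of size two. The contribution of Theorem~\ref{t:main} is that it covers every fixed arity.

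Three ingredients of our proof have precedents. Turning a batch procedure into a dynamic one, by rebuilding on nested time scales, is a technique used in \cite{NSW17,JS21}. Stopping at a random moment resembles the conversion of online learning algorithms into batch ones \cite{CCG04}. Oracles that charge for each change to the queried set were studied for matroids in \cite{BMNT23}. The new ingredient is Lemma~\ref{l:patch}, whose thresholds make the multiplicative growth of the loads independent of the amount of progress.

The boundary in Theorem~\ref{t:dich}, and the reduction proving its second part, are due to Berkholz, Keppeler and Schweikardt \cite{BKS17,BKS18}, who established them for query evaluation. We add that the whole of their tractable side remains tractable, up to a subpolynomial factor and for oblivious updates, when a repair has to be maintained.

\section{Conclusions and future work}\label{s:concl}

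For every fixed set of denial constraints and oblivious updates, a repair can be maintained with subpolynomially many calls per update, in the expected amortized sense, to a checker that exhibits violations. The repair is always exact, and its number of deletions is within a constant factor of the minimum. Any faster checker for a class of constraints thus gives a faster algorithm for minimal-change maintenance.

We leave three questions open. First, can the overhead be made polylogarithmic for every fixed arity? In our analysis, the loss comes from the factor $g$ by which the loads may grow at each level. Second, does a checker suffice that only accepts or refuses, without returning a conflict? Third, which constraints with order comparisons have subpolynomial checkers? By Corollary~\ref{c:time}, every such class also has subpolynomial repair maintenance under oblivious updates.

\end{document}
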